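# RUMs in Context: A Fourth-Power Law for Context-Dependent Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A context-dependent utility model (CDM) of order $d$ chooses from a slate by a softmax whose utilities contain interactions among at most $d$ items. Order two cannot represent every Random Utility Model (RUM), while unrestricted order can approximate any choice model. We determine how fast the error falls in between.

For slates of size at most $k$ and error $\epsilon$ below an absolute constant, the order needed in the worst case over RUMs and universes is $\min\{k,\sqrt{k}\,\epsilon^{-1/4}\}$, up to factors polylogarithmic in $k$. This holds for $\ell_\infty$ error, total variation distance and KL divergence. The upper bound applies to every universe. The lower bound uses at most $k^2$ items when $\epsilon\ge 1/k$, and $k^{O(1/(\epsilon k))}$ items for smaller $\epsilon$.

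In contrast, for any fixed distribution on such slates, some CDM of order $\mathrm{polylog}(k/\epsilon)$ has total variation error at most $\epsilon$ with probability $1-\epsilon$.

## 1. Introduction

In discrete choice, a user is shown a *slate* of items and selects one. A RUM describes a population of rational users: each has a ranking of the universe and selects the highest-ranked item on offer. A multinomial logit (MNL) instead gives each item one utility and applies a softmax.

There are two standard ways to make an MNL more expressive. One is to mix several MNLs. Mixtures approximate every RUM (McFadden & Train, 2000), and Chierichetti et al. (2021) showed that $\widetilde\Theta(n)$ components are needed on $n$ items. The other is to keep a single softmax and let utilities depend on the slate, through interactions of increasing order (Batsell & Polking, 1985; Seshadri et al., 2019).

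For this second route, Chierichetti et al. (2021, Appendix C.2) discuss the two extremes. They exhibit a RUM that no CDM of order two represents, and they note that CDMs of full order approximate everything. We ask what lies between:

*How much accuracy does an increase in order buy, when the users are rational?*

There is reason to hope for a great deal. On slates of size at most $k$, each winning probability of a RUM is within $\epsilon$ of a polynomial of degree $O(\sqrt{k\log(1/\epsilon)})$ in the slate's indicator vector. A CDM, however, uses polynomials for the *logarithms* of the probabilities, and this changes the rate.

**Our results.** Consider all RUMs, on universes of any size, and all slates of size at most $k$. For a small constant $c$ and $\sqrt k\le d\le ck/\log^2k$, the worst-case error of the best CDM of order $d$ is
$$k^2/d^4$$
up to factors polylogarithmic in $k$ (Corollary 10). Thus nearly full order becomes necessary at error about $1/k^2$.

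The upper bound (Theorem 7) is multiplicative: the CDM gives every item at least $e^{-\epsilon}$ times its true probability. The lower bound (Theorem 9) already holds for additive error in individual probabilities. Its universe has at most $k^2$ items for $\epsilon\ge1/k$, and grows exponentially with $1/(\epsilon k)$ below that.

When slates come from a fixed distribution, the answer depends on the loss. Expected KL divergence can be as demanding as the worst case (Corollary 11). For total variation on most slates, polylogarithmic order suffices (Theorem 12).

**Techniques.** The exponent $1/4$ comes from two square roots. Approximating a logarithm down to scale $\epsilon$ takes degree about $\epsilon^{-1/2}$ in the winning events. A product of winning events is the single event that some set of items is absent, and this saves a second square root.

The difficulty is that a slate may spread its mass over $k$ items, so probabilities as small as $\epsilon/k$ matter. The argument just described then gives only about $k^{3/4}\epsilon^{-1/4}$. We remove the excess by writing the logarithm as a log-determinant, and then merging products separately on random parts of the slate of size $1,2,4,\dots,k$.

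For the lower bound, we hide an OR of about $1/\epsilon$ bits in the slate, so that any small group of items carries information about few of the bits.

## 2. Related Work

**Choice models.** The hierarchy of orders is due to Batsell & Polking (1985). We use the parametrization of Seshadri et al. (2019), who study estimation at order two. Zhang et al. (2026) give a neural architecture that controls the order.

Chierichetti et al. (2021; 2026) bound the number of bits needed to sketch a RUM. Chierichetti et al. (2024) show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict a RUM to small constant error. That square root, like the one in our bound at constant error, reflects the approximate degree of OR (Nisan & Szegedy, 1994). We know of no published rate of approximation of RUMs by CDMs.

**Polynomial approximation.** Merging a product of conjunctions into one conjunction is an idea of Sherstov (2018). Bun et al. (2021) developed it to approximate $M$-term DNFs on $n$ variables with degree $\widetilde O(\sqrt n\,M^{1/4})$. Lemma 6 is a multi-scale version of their argument. It is similar in spirit to variable-time quantum search (Ambainis, 2010).

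The lower bound of Bun et al. (2020) for Surjectivity essentially gives the case $\epsilon\approx1/k$ of Theorem 9. Our proof covers the whole range directly, using a dual polynomial for OR of the kind introduced by Špalek (2008). Theorem 12 rests on the probabilistic polynomials of Beigel et al. (1991) and Tarui (1993).

## 3. Preliminaries

A RUM $R$ on $[n]$ is a distribution on permutations of $[n]$. For a nonempty slate $S\subseteq[n]$, let $R_S(i)$ be the probability that $i$ is the highest-ranked item of $S$. Let $x\in\{0,1\}^n$ be the indicator vector of $S$. We write $\log$ for $\log_2$.

A *CDM of order $d$* has a real parameter $v(i\mid T)$ for each item $i$ and each $T\subseteq[n]\setminus\{i\}$ with $|T|<d$. Its winning distribution is
$$C_S(i)=\frac{e^{u_i(S)}}{\sum_{j\in S}e^{u_j(S)}},\qquad u_i(S)=\sum_{T\subseteq S\setminus\{i\}}v(i\mid T).$$
Equivalently, each $u_i$ is an arbitrary polynomial in $x$ of degree less than $d$. Order one is the MNL.

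If $C_S(i)\ge e^{-\epsilon}R_S(i)$ for all $i\in S$, then the $\ell_\infty$ distance, the total variation distance and $\mathrm{KL}(R_S\|C_S)$ are all at most $\epsilon$.

We use three known facts.

**Fact 1** (V. Markov; see Rivlin, 1990). *Let $q$ be a univariate polynomial of degree at most $D$ with $|q|\le H$ on $[0,\Lambda]$. For $m\ge1$, its $m$-th coefficient has absolute value at most*
$$H\,\frac{(4D^2/\Lambda)^m}{(2m)!}\le H\left(\frac{eD}{m\sqrt\Lambda}\right)^{2m}.$$

**Fact 2** (Buhrman et al., 1999). *For $K\ge1$ and $0<\delta\le1/3$, some univariate polynomial of degree $O(\sqrt{K\log(1/\delta)})$ is within $\delta$ of $1$ at $0$, and within $\delta$ of $0$ at $1,\dots,K$.*

**Fact 3** (see Nisan & Szegedy, 1994). *Let $Q$ be a polynomial whose values on $\{0,1\}^M$ lie in an interval of length $H$. If its average over the points of Hamming weight one is at least $Q(0)+c$, where $c>0$, then $\deg Q\ge\sqrt{cM/(c+H)}$.*

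## 4. Approximating RUMs with CDMs

### 4.1. The Logarithm of a Mixture

The first lemma approximates the logarithm of an average of reciprocals. Treating the reciprocal and the logarithm separately would give degree about $1/s$. Treating them together gives about $1/\sqrt s$. The proof is in Appendix A.1.

**Lemma 4.** *Let $N\ge1$ and $s,\eta\in(0,1)$. There is a polynomial $P$ of degree $O(s^{-1/2}\log(2/\eta))$ such that, for all $y\in[0,1]^N$,*
$$\left|P(y)-\ln\Big(1+\frac1N\sum_{t=1}^N\frac1{y_t+s}\Big)\right|\le\eta .$$

### 4.2. Slates as Lists

A *list* is a sequence $\sigma\in([n]\cup\{\bot\})^k$. A function of lists has *list degree* at most $d$ if it is a linear combination of functions that each depend on at most $d$ entries. A *random list of $S$*, for $|S|\le k$, consists of the items of $S$ and $k-|S|$ copies of $\bot$ in uniformly random order.

The following symmetrization is in the style of Ambainis (2005).

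**Lemma 5.** *If $f$ has list degree at most $d$, then its expectation over a random list of $S$ is a polynomial in $x$ of degree at most $d$, for $|S|\le k$.*

*Proof.* Since $\mathbf 1[\sigma_r=\bot]=1-\sum_{j\in[n]}\mathbf 1[\sigma_r=j]$, the function $f$ is a linear combination of products $\prod_{r\in I}\mathbf 1[\sigma_r=j_r]$ with $|I|\le d$ and $j_r\in[n]$. Such a product has expectation $0$ if two of the $j_r$ coincide. Otherwise its expectation is $\frac{(k-|I|)!}{k!}\prod_{r\in I}x_{j_r}$. ∎

Now let $k=2^J\ge2$, and fix sets $B_1,\dots,B_N\subseteq[n]$. For $0\le j\le J$, let $z^j_t(\sigma)$ be $1$ if one of the first $2^j$ entries of $\sigma$ lies in $B_t$, and $0$ otherwise. Define $y(\sigma)\in[0,1]^N$ by
$$y(\sigma)=\frac1{J+1}\sum_{j=0}^J2^{-j}z^j(\sigma).\tag{1}$$

The next lemma shows that a bounded polynomial of degree $D$ in $y(\sigma)$ costs only about $k^{1/4}\sqrt D$ in list degree.

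**Lemma 6.** *Let $P$ have degree at most $D$ and satisfy $|P|\le H$ on $[0,1]^N$, where $H\ge1$. For $\eta\in(0,1)$, there is a function $f$ with $|f(\sigma)-P(y(\sigma))|\le\eta$ for all lists $\sigma$, whose list degree is*
$$O\left(\sqrt{\log(2N)}\,\Big(k^{1/4}\sqrt D+\sqrt{k\log\big(H(J+1)/\eta\big)}\Big)\right).$$

*Proof.* Treat $z^0,\dots,z^J\in\mathbb R^N$ as free variables, and let
$$G(z^0,\dots,z^J)=P\Big(\frac1{J+1}\sum_j2^{-j}z^j\Big).$$
Then $|G|\le H$ whenever $z^j\in[0,2^j]^N$ for all $j$. Put $\eta'=\eta/(J+1)$.

We eliminate one vector of variables at a time. For $j=0,\dots,J+1$ we construct $G_j(\sigma;z^j,\dots,z^J)$ with two properties:

(i) It is a polynomial of degree at most $D$ in the remaining variables. Its coefficients are functions of $\sigma$ of list degree at most $d_0+\dots+d_{j-1}$, for numbers $d_h$ given below.

(ii) For every list $\sigma$, and whenever $z^h\in[0,2^h]^N$ for all $h\ge j$,
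$$\big|G_j(\sigma;z^j,\dots,z^J)-G(z^0(\sigma),\dots,z^{j-1}(\sigma),z^j,\dots,z^J)\big|\le j\eta'.$$

We start with $G_0=G$ and finish with $f=G_{J+1}$.

Given $G_j$, fix $\sigma$ and $z^{j+1},\dots,z^J$ in their ranges, and write $g(z)=G_j(\sigma;z,z^{j+1},\dots,z^J)$. By (ii), $|g|\le2H$ on $[0,2^j]^N$. Set
$$m_j=\big\lceil 2eD\,2^{-j/2}+\log(8H/\eta')\big\rceil .$$

*Truncation.* Let $g_m$ be the homogeneous part of $g$ of degree $m$. For $z\in\{0,1\}^N$, apply Fact 1 to $\lambda\mapsto g(\lambda z)$ on $[0,2^j]$. It gives $|g_m(z)|\le2H\cdot4^{-m}$ for $m>m_j$. Hence $\hat g=\sum_{m\le m_j}g_m$ satisfies $|\hat g-g|\le\eta'/2$ and $|\hat g|\le3H$ on $\{0,1\}^N$.

On $\{0,1\}^N$, expand
$$\hat g(z)=\sum_{I\subseteq[N],\ |I|\le m_j}a_I\prod_{t\in I}(1-z_t).$$
Möbius inversion gives $|a_I|\le3H\cdot2^{|I|}$, so $\sum_I|a_I|\le3H(2N+1)^{m_j}$. Each $a_I$ is a fixed linear combination of the coefficients of $g$. As a function of $\sigma,z^{j+1},\dots,z^J$, it therefore obeys the degree bounds in (i).

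*Merging.* Let $w_I(\sigma)\in\{0,\dots,2^j\}$ count how many of the first $2^j$ entries lie in $\bigcup_{t\in I}B_t$. This function has list degree at most one, and
$$\prod_{t\in I}\big(1-z^j_t(\sigma)\big)=\mathbf 1[w_I(\sigma)=0].$$
Take the polynomial $A$ of Fact 2 with $K=2^j$ and $\delta=\eta'/(6H(2N+1)^{m_j})$. Its degree is $d_j=O\big(\sqrt{2^jm_j\log(2N)}\big)$. Define
$$G_{j+1}=\sum_Ia_I\,A(w_I(\sigma)).$$
This satisfies (i). It is within $\eta'/2$ of $\hat g(z^j(\sigma))$, and hence within $\eta'$ of $g(z^j(\sigma))$, which proves (ii).

Finally, $2^jm_j=O\big(2^{j/2}D+2^j\log(H/\eta')\big)$. Summing the geometric series in $\sum_jd_j$ gives the stated degree. ∎

### 4.3. The Upper Bound

**Theorem 7.** *For every RUM $R$, every $k\ge2$ and every $\epsilon\in(0,1)$, there is a CDM $C$ of order*
$$O\big(\min\{k,\ \sqrt k\,\epsilon^{-1/4}\log^{3/2}k\}\big)$$
*such that $C_S(i)\ge e^{-\epsilon}R_S(i)$ whenever $i\in S$ and $|S|\le k$.*

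*Proof.* Order $k$ always suffices. Indeed, by Möbius inversion, utilities of order $k$ can take arbitrary values on slates of size at most $k$. So we may set $u_i(S)=\ln\big(e^{-\epsilon}R_S(i)+(1-e^{-\epsilon})/|S|\big)$.

We may therefore assume $\epsilon\ge k^{-2}$ and, after rounding up, $k=2^J$. Set
$$s=\frac{\epsilon}{16k(J+1)^2},\qquad N=\Big\lceil\frac4{(s\epsilon)^2}\Big\rceil .$$

*The utilities.* Draw $\pi_1,\dots,\pi_N$ independently from $R$. For an item $i$, let $B_t$ be the set of items that $\pi_t$ ranks above $i$. Define $y(\sigma)$ by (1), and put
$$W_i(\sigma)=s+\frac1N\sum_{t=1}^N\frac{s}{y_t(\sigma)+s}.$$
Then $\ln W_i-\ln s$ is the logarithm in Lemma 4. Apply that lemma with $\eta=\epsilon/8$, obtaining degree $D=O(\sqrt{k/\epsilon}\,\log^2k)$. Next apply Lemma 6 with $\eta=\epsilon/8$ and $H=1+\ln(1+1/s)$.

Since $\log N=O(\log k)$, this yields a function $f_i$ of list degree $O(\sqrt k\,\epsilon^{-1/4}\log^{3/2}k)$ with $|f_i-\ln W_i|\le\epsilon/4$ on all lists. Let $u_i(S)=\mathbb E f_i(\sigma)$, where the expectation is over the permutations and a random list of $S$. By Lemma 5, these utilities define a CDM of the required order. Now fix $S$ with $|S|\le k$.

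*No utility is too small.* Let $i\in S$ and $p=R_S(i)$. Let $\hat p$ be the fraction of the $\pi_t$ that select $i$ from $S$. For each such $t$ we have $y_t=0$, so $W_i\ge s+\hat p$. Therefore
$$\mathbb E\ln W_i\ \ge\ \ln(s+p)-\frac{\mathbb E|\hat p-p|}{s}\ \ge\ \ln(s+p)-\frac1{2s\sqrt N}\ \ge\ \ln(s+p)-\frac\epsilon4 .$$
It follows that $e^{u_i(S)}\ge e^{-\epsilon/2}R_S(i)$.

*The normalizer is not too large.* Fix $\pi_t$, and consider the item of $S$ that has exactly $\ell\ge1$ items of $S$ above it. Let $\tau$ be the first position of $\sigma$ holding one of those $\ell$ items. Then $\mathbb E\tau=(k+1)/(\ell+1)$.

The term $j=\lceil\log\tau\rceil$ of (1) gives $y_t\ge1/(2\tau(J+1))$. Hence
$$\mathbb E\,\frac s{y_t+s}\le\frac{2s(J+1)(k+1)}{\ell+1}.$$
The winner of $S$ under $\pi_t$ contributes $1$, and $\sum_{\ell=1}^{k-1}1/(\ell+1)\le J$. Summing over the items and averaging over $t$,
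$$\sum_{i\in S}\mathbb EW_i\le ks+1+2s(k+1)J(J+1)\le1+4sk(J+1)^2=1+\frac\epsilon4 .$$
By Jensen's inequality, $\sum_{i\in S}e^{u_i(S)}\le e^{\epsilon/4}\sum_{i\in S}\mathbb EW_i\le e^{\epsilon/2}$. Dividing the two bounds completes the proof. ∎

## 5. A Lower Bound on the Order

We need two distributions that look the same locally, although only one of them can produce the zero string. The construction is in Appendix A.2.

**Lemma 8.** *There are absolute constants $\alpha\in(0,1)$ and $\beta\ge1$ such that, for every integer $\Delta\ge2$, there are distributions $\mu_0,\mu_1$ on $\{0,1\}^{\Delta^2}$ satisfying:*

*(i) they have the same marginal on every set of at most $\Delta$ coordinates;*

*(ii) $\mu_0(0)=0$ and $\mu_1(0)\ge\alpha$;*

*(iii) the expected Hamming weight is at most $\beta$ under each.*

**Theorem 9.** *There is an absolute constant $\epsilon_0>0$ such that, for all sufficiently large $k$ and all $0<\epsilon\le\epsilon_0$, some RUM $R$ has the following property. Suppose that on every slate $S$ of size at most $k$, a CDM $C$ satisfies $\|R_S-C_S\|_\infty\le\epsilon$ or $\mathrm{KL}(R_S\|C_S)\le\epsilon$. Then its order is*
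$$\Omega\big(\min\{k,\ \sqrt k\,\epsilon^{-1/4}\}/\log^2k\big).$$
*The RUM has $k^{O(1+1/(\epsilon k))}$ items, and at most $k^2$ items if $\epsilon\ge1/k$.*

*Proof.* Let $\gamma\le1/(12\beta)$ be a small constant, to be fixed below, and let $\epsilon_0=\gamma/2$. Set
$$M=\lfloor\min\{\gamma/\epsilon,\ k^2\}\rfloor,\quad \lambda=\lceil2\log k\rceil,\quad K=\Big\lfloor\frac{k-2}\lambda\Big\rfloor,\quad g=\Big\lceil\frac{12\beta M}k\Big\rceil .$$
For large $k$ we have $K\ge k/(2\lambda)$. We call the elements of $[K]$ *rows* and those of $[M]$ *columns*.

*The RUM.* There are two special items, $a$ and $b$. There is also an item $(r,A)$ for each row $r$ and each set $A\subseteq[M]$ with $1\le|A|\le g$ or $A=[M]$. This item *covers* the columns in $A$. The number of items is at most $2+K(M^g+1)$. Since $g\le\lceil1/(\epsilon k)\rceil$, both claims about the universe follow.

The RUM uses the following permutations, each completed arbitrarily.

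- With probability $1/2$, it ranks $b$ first.
- With probability $1/(2(M+1))$, it ranks $a$ first.
- For each column $c$, with probability $1/(2(M+1))$, it ranks the items that cover $c$ first and then ranks $a$.

Let $S\supseteq\{a,b\}$, and let $U(S)$ be the number of columns not covered by any item of $S$. Then
$$R_S(b)=\frac12,\qquad R_S(a)=\frac{1+U(S)}{2(M+1)}.$$

*From the CDM to a polynomial.* Let $C$ have order $d$ and satisfy the hypothesis, and let $|S|\le k$. Both probabilities above are at least $\epsilon/(4\gamma)$.

For $i\in\{a,b\}$, write $\xi=C_S(i)/R_S(i)$. The $\ell_\infty$ hypothesis gives $|\xi-1|\le4\gamma$. The KL hypothesis gives $\xi-1-\ln\xi\le4\gamma$, because $\mathrm{KL}(R_S\|C_S)\ge R_S(i)(\xi-1-\ln\xi)$.

We can therefore fix $\gamma$ so that the polynomial $q=u_a-u_b+\ln(M+1)$, of degree less than $d$, satisfies
$$\big|q(S)-\ln(1+U(S))\big|\le\alpha/20\qquad\text{for all }S\supseteq\{a,b\}\text{ with }|S|\le k.\tag{2}$$

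Put $\Delta=\lfloor K/(11d)\rfloor$. If $\Delta<2\log k$, then $d=\Omega(k/\log^2k)$ and we are done. So assume $\Delta\ge2\log k$. In particular, $2^\Delta\ge M$.

*Encoding $M$ bits in a slate.* Give each column $\Delta^2$ *cells*, and let $\rho$ be a map from cells to rows. Given $y\in\{0,1\}^M$, fill the cells of each column $c$ with a string drawn from $\mu_{y_c}$, independently across columns. Let $A_r$ be the set of columns that have a cell containing $1$ and mapped to $r$.

Build a slate starting from $\{a,b\}$, treating each row $r$ as follows.

- If $|A_r|\le\lambda g$, split $A_r$ by a fixed rule into at most $\lambda$ nonempty parts $A$ of size at most $g$, and add the items $(r,A)$.
- Otherwise, call the row *overloaded* and add $(r,[M])$.

The slate has at most $2+K\lambda\le k$ items. Let $Q(y)$ be the expected value of $q$ on this slate.

*Choosing $\rho$.* Map the cells to independent, uniformly random rows. Say that a set $I$ of rows *sees* a column if at least $\Delta$ cells of that column are mapped into $I$. For $|I|=d$, this has probability at most
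$$\binom{\Delta^2}{\Delta}\Big(\frac dK\Big)^\Delta\le\Big(\frac{e\Delta d}K\Big)^\Delta\le4^{-\Delta},$$
independently across columns.

Let $m=\lceil(d+1)\log k/\Delta\rceil$. The probability that some set of $d$ rows sees $m$ or more columns is at most
$$K^dM^m4^{-\Delta m}\le k^d\,2^{-\Delta m}\le1/k .$$
Call $\rho$ *good* if no such set exists.

Next we bound the probability of overload. Fix $y$ and $r$. Over the choice of $\rho$ and the cell contents, the events $c\in A_r$ are independent, and each has probability at most $\beta/K$. Thus $\mathbb E|A_r|\le\beta M/K\le\lambda g/6$. By the Chernoff bound, row $r$ is overloaded with probability at most $2^{-\lambda g}\le k^{-2}$. So some row is overloaded with probability at most $1/k$.

Now let $y$ be a uniformly random point of weight one. With probability at least $\alpha-1/k$, the column with $y_c=1$ contains only zeros and no row is overloaded. In that case $U\ge1$. Hence we can fix a good $\rho$ for which
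$$\Pr[U\ge1]\ge\alpha-2/k\ge\alpha/2,\tag{3}$$
where the probability is over the weight-one point and the cell contents.

*The degree of $Q$ is small.* Whether $(r,A)$ belongs to the slate is determined by the cells mapped to $r$. So each monomial of $q$ is determined by the cells mapped into some set $I$ of $d$ rows.

By Lemma 8(i) and the independence of the columns, the joint distribution of those cells depends only on the bits $y_c$ of the columns that $I$ sees. There are at most $m-1$ such columns. Since $\Delta\ge K/(22d)$,
$$\deg Q\le m-1<\frac{(d+1)\log k}{\Delta}=O\Big(\frac{d^2\log^2k}{k}\Big).\tag{4}$$

*The degree of $Q$ is large.* If $y=0$, every column contains a $1$ and is therefore covered. By (2), $Q(0)\le\alpha/20$.

By (2) and (3), the average of $Q$ over the points of weight one is at least $(\alpha/2)\ln2-\alpha/20$. This exceeds $Q(0)$ by at least $\alpha/5$. Also by (2), the values of $Q$ lie in an interval of length $O(\log k)$. Fact 3 gives $\deg Q=\Omega(\sqrt{M/\log k})$.

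Comparing with (4) yields $d=\Omega(\sqrt k\,M^{1/4}/\log^{5/4}k)$, which implies the theorem. ∎

Solving Theorems 7 and 9 for $\epsilon$ gives the rate.

**Corollary 10.** *There is a constant $c>0$ such that the following holds for sufficiently large $k$ and $\sqrt k\le d\le ck/\log^2k$. Measure the error of a CDM by its maximum, over slates of size at most $k$, of the $\ell_\infty$ distance, the total variation distance, or the KL divergence. Then the supremum, over all RUMs on all finite universes, of the optimal error at order $d$ is*
$$\Omega\Big(\frac{k^2}{d^4\log^8k}\Big)\qquad\text{and}\qquad O\Big(\frac{k^2\log^6k}{d^4}\Big).$$

For the KL upper bound, note that the optimal error never exceeds $\ln k$, the error bound of the uniform MNL. The proof of Theorem 7 also applies unchanged to $1\le\epsilon\le\ln k$, taking $\eta=1/8$ when it invokes Lemmas 4 and 6 and $N=\lceil4/s^2\rceil$. This covers the part of the range in which the stated bound exceeds $1$.

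## 6. Random Slates

Models are usually evaluated on a distribution of slates. For KL divergence, the objective of maximum likelihood, this does not lower the order needed in the worst case.

**Corollary 11.** *Let $R$ be the RUM of Theorem 9, and let $d$ be below the bound in that theorem. There is a distribution $\nu$ on slates of size at most $k$ such that every CDM $C$ of order $d$ has $\mathbb E_{S\sim\nu}\,\mathrm{KL}(R_S\|C_S)\ge\epsilon$.*

*Proof.* Consider the set of vectors $(z_S)_{|S|\le k}$ for which some CDM $C$ of order $d$ has $\mathrm{KL}(R_S\|C_S)\le z_S$ for all $S$. This set is convex, because the divergence is convex in the parameters of $C$. By Theorem 9, it is disjoint from the open orthant $\{z:z_S<\epsilon\text{ for all }S\}$. A separating hyperplane has a nonnegative normal vector, and normalizing that vector gives $\nu$. ∎

If we may give up on a small fraction of the slates, the order drops exponentially. The proof is in Appendix A.3.

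**Theorem 12.** *Let $R$ be a RUM, let $\nu$ be a distribution on slates of size at most $k$, and let $0<\epsilon\le1/2$. There is a CDM $C$, depending on $\nu$, of order $O(\log^6(k/\epsilon))$ such that, with probability at least $1-\epsilon$ over $S\sim\nu$, we have $C_S(i)\ge e^{-\epsilon}R_S(i)$ for all $i\in S$.*

## 7. Conclusions

In the worst case over universes, the error of CDMs on rational users falls with the fourth power of the order, up to logarithmic factors.

Our lower bound uses more items than fit in one slate, and superpolynomially many once $\epsilon k\to0$. For the problem of approximating all slates of an $n$-item universe, Theorem 7 gives order $\widetilde O(\sqrt n\,\epsilon^{-1/4})$, but we do not prove a matching lower bound in that setting. We also leave open the logarithmic factors and errors above $\epsilon_0$. Our upper bounds concern expressiveness, and make no claim about efficient learning.

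## References

Ambainis, A. Polynomial degree and lower bounds in quantum complexity: collision and element distinctness with small range. *Theory of Computing*, 2005.

Ambainis, A. Quantum search with variable times. *Theory of Computing Systems*, 2010.

Batsell, R. and Polking, J. A new class of market share models. *Marketing Science*, 1985.

Beigel, R., Reingold, N., and Spielman, D. The perceptron strikes back. *Structure in Complexity Theory*, 1991.

Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

Bun, M., Kothari, R., and Thaler, J. The polynomial method strikes back: tight quantum query bounds via dual polynomials. *Theory of Computing*, 2020.

Bun, M., Kothari, R., and Thaler, J. Quantum algorithms and approximating polynomials for composed functions with shared inputs. *Quantum*, 2021.

Chierichetti, F., Kumar, R., and Tomkins, A. Light RUMs. *ICML*, 2021.

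Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., Tani, E., and Tomkins, A. Sketching intersection profiles: a simple proof and three applications. arXiv:2606.13182, 2026.

McFadden, D. and Train, K. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.

Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

Rivlin, T. *Chebyshev Polynomials*. Wiley, second edition, 1990.

Seshadri, A., Peysakhovich, A., and Ugander, J. Discovering context effects from raw choice data. *ICML*, 2019.

Sherstov, A. Algorithmic polynomials. *STOC*, 2018.

Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.

Tarui, J. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 1993.

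Zhang, S., Wang, Z.,, Gao, R., and Li, S. DeepHalo: a neural choice model with controllable context effects. arXiv:2601.04616, 2026.

## A. Missing Proofs

### A.1. Proof of Lemma 4

*Proof.* We first approximate $\ln(z+s)$ on $[0,2]$ by a polynomial whose error has small total variation.

Let $T_m$ denote the Chebyshev polynomial of degree $m$. Set $m=\lceil s^{-1/2}\rceil$ and $r=\lceil s^{-1/2}\log(6/\eta)\rceil$, and define the polynomial
$$\Phi(z)=T_r(1-z)\,\frac{1-T_m(1-z)}{z}.$$

Since $|T_m|\le1$ and $|T_m'|\le m^2$ on $[-1,1]$, we have $|\Phi(z)|\le\min\{m^2,2/z\}$ for $0<z\le2$. At the point $-s$, we use the two bounds
$$T_m(1+s)-1\ge m^2s,\qquad T_r(1+s)\ge\tfrac12(1+\sqrt s)^r\ge\tfrac12\,2^{r\sqrt s}\ge\frac3\eta .$$
Together they give $\Phi(-s)\ge3m^2/\eta$. Therefore, for $0<z\le2$,
$$\left|\frac{\Phi(z)}{\Phi(-s)}\right|\le\frac\eta3\min\Big\{1,\frac{2s}z\Big\}\le\frac{\eta s}{z+s}.$$

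The quotient $(1-\Phi(z)/\Phi(-s))/(z+s)$ is a polynomial. Let $F$ be an antiderivative of it, so that $\deg F<r+m$. The error $E(z)=\ln(z+s)-F(z)$ satisfies
$$\int_0^2|E'(z)|\,dz\le\int_0^\infty\frac{\eta s}{(z+s)^2}\,dz=\eta .$$

Now let $Y=\mathrm{diag}(y)$ and $Y'=Y+vv^\top$, where $v=N^{-1/2}(1,\dots,1)^\top$. Define
$$P(y)=\operatorname{tr}F(Y')-\operatorname{tr}F(Y).$$
This is a polynomial in $y$ of degree at most $\deg F$.

For $y\in[0,1]^N$, let $\theta_t$ and $\theta_t'$ be the eigenvalues of $Y$ and $Y'$ in increasing order. They interlace:
$$0\le\theta_1\le\theta'_1\le\theta_2\le\dots\le\theta_N\le\theta'_N\le2 .$$
By the matrix determinant lemma,
$$\ln\Big(1+\frac1N\sum_t\frac1{y_t+s}\Big)=\ln\frac{\det(Y'+sI)}{\det(Y+sI)}=P(y)+\sum_t\big(E(\theta'_t)-E(\theta_t)\big).$$
The intervals $[\theta_t,\theta_t']$ have disjoint interiors, so the last sum has absolute value at most $\int_0^2|E'|\le\eta$. ∎

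### A.2. Proof of Lemma 8

*Proof.* Let $X=\{0,1,4,\dots,\Delta^2\}\cup\{2,3\}$. For $w\in X$, define
$$\psi(w)=\pm\prod_{w'\in X\setminus\{w\}}\frac1{w-w'},$$
with one global sign chosen so that $\psi(0)=1/(6\,\Delta!^2)$. These are the weights of a divided difference on $\Delta+3$ nodes. Hence $\sum_w\psi(w)p(w)=0$ for every polynomial $p$ of degree at most $\Delta+1$.

For $1\le j\le\Delta$,
$$\prod_{0\le h\le\Delta,\ h\ne j}|j^2-h^2|=\frac{(\Delta-j)!\,(\Delta+j)!}2\ge\frac{\Delta!^2}2,$$
and so
$$\frac{|\psi(j^2)|}{\psi(0)}\le\frac{12}{|(j^2-2)(j^2-3)|}.$$

For $w\in\{2,3\}$,
$$\frac{|\psi(w)|}{\psi(0)}=\frac6{w\prod_{h=1}^\Delta|1-w/h^2|}.$$
This is bounded independently of $\Delta$, because the product has no zero factor and converges to a nonzero limit. Consequently,
$$\sum_{w\in X}(1+w)|\psi(w)|=O(\psi(0)).\tag{5}$$

The positive and negative parts of $\psi$ have equal mass, and that mass is at least $\psi(0)$. Normalize each to a distribution on $X$. Let $\mu_1$ draw a weight from the positive part, and let $\mu_0$ draw one from the negative part. Each then outputs a uniformly random string of the drawn weight.

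Properties (ii) and (iii) follow from (5). For (i), the probability of a given pattern on at most $\Delta$ coordinates is a polynomial of degree at most $\Delta$ in the weight. It therefore has the same expectation under both distributions. ∎

### A.3. Proof of Theorem 12

*Proof.* We use the construction of Beigel et al. (1991) and Tarui (1993). For each $0\le h\le\lceil\log K\rceil$, draw $O(\log(1/\delta))$ random sets $V$ of variables, each containing every variable independently with probability $2^{-h}$. Form the polynomial
$$1-\prod_V\Big(1-\sum_{j\in V}x_j\Big).$$
It equals the OR of the variables at the zero input, and also whenever some $V$ contains exactly one $1$. So on each Boolean input with at most $K$ ones, it is correct with probability at least $1-\delta$. Its degree is $O(\log(2K)\log(1/\delta))$.

Put $L=\log(k/\epsilon)$ and $\phi=\epsilon/(2k)$. For each item $i$, we construct a random polynomial $u_i$ of degree $O(L^6)$. For each fixed slate $S\ni i$ of size at most $k$, it will satisfy
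$$\big|u_i(S)-\ln(R_S(i)+\phi)\big|\le\epsilon/4\tag{6}$$
with probability at least $1-\epsilon/k$.

This is enough. By a union bound and averaging, we can fix the polynomials so that (6) holds for all $i\in S$ with probability at least $1-\epsilon$ over $S\sim\nu$. On such slates,
$$C_S(i)\ge\frac{e^{-\epsilon/2}R_S(i)}{1+k\phi}\ge e^{-\epsilon}R_S(i).$$

Write $p=R_S(i)$. The *winner bit* of a permutation indicates that it selects $i$ from $S$. It is the negation of an OR of coordinates of $x$. Below, "with high probability" means with failure probability at most $\epsilon/(3k)$.

*Finding the scale of $p$.* Choose the integer $J$ with $\phi/2<2^{-J}\le\phi$. For each $0\le j\le J$, draw $O(L)$ independent groups of $2^j$ permutations from $R$. The *group bit* is the OR of the winner bits in the group. Its mean is at most $1/4$ if $2^jp\le1/4$, and at least $3/4$ if $2^jp\ge2$.

Let $j^*$ be the first $j$ at which at least half of the group bits are $1$, or $J$ if there is none. Set $\theta=2^{-j^*}$. By Hoeffding's inequality, with high probability,
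$$\theta/4\le p+\phi\le6\theta .$$

*Evaluating the logarithm.* Let $\hat p$ be the average winner bit of $\mathrm{poly}(k/\epsilon)$ further permutations. With high probability, $|\hat p-p|\le\epsilon\phi/16$. When both events hold, $(\hat p+\phi)/\theta\in[1/6,7]$.

On this interval, the Taylor polynomial $F$ of $\ln$ at $4$, of degree $O(\log(1/\epsilon))$, has error at most $\epsilon/8$. Thus
$$\ln\theta+F\big((\hat p+\phi)/\theta\big)$$
is within $\epsilon/4$ of $\ln(p+\phi)$.

*The degree.* The number $\theta$ is a function of $O(L^2)$ group bits. The displayed expression is therefore a polynomial of degree $O(L^2)$ in the group bits and winner bits.

It involves $\mathrm{poly}(k/\epsilon)$ ORs, each with at most $\mathrm{poly}(k/\epsilon)$ nonzero inputs. Replace each OR by an independent random polynomial of degree $O(L^2)$, so that all of them are correct with high probability. A winner bit then has degree $O(L^2)$ in $x$, and a group bit has degree $O(L^4)$. The resulting polynomial $u_i$ has degree $O(L^6)$ and satisfies (6) with probability at least $1-\epsilon/k$. ∎
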